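\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{objective}{Objective}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Diag}{Diag}
\newcommand{\vlo}{\underline{v}}
\newcommand{\vhi}{\overline{v}}
\newcommand{\vref}{v_{\mathrm{Ref}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lap}{\bm{\mathcal{L}}}
\newcommand{\one}{\bm{1}}
\newcommand{\ve}{\tilde{\bm v}}
\newcommand{\ue}{\tilde{\bm u}}

\begin{document}

\title{Power sharing beyond passive loads: a sharp topology-independent limit for DC microgrids in a voltage band}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Topology-independent guarantees for exact load sharing in DC microgrids usually require passive loads. We determine how far this requirement can be relaxed. Fix a symmetric voltage band, a sharing rule, and a scale-invariant class of constant impedance, current and power (ZIP) loads with nonnegative coefficients, not all of them passive. One scalar condition is then necessary and sufficient for every network to have at most one steady state in the band with sharing and weighted average voltage regulation. If the condition holds, together with local conditions on the capacitances and converters, a known distributed controller with ideal integrators and small gains stabilises any such steady state exponentially. If it fails, some network has a steady state that no smooth controller can stabilise exponentially while keeping both objectives under small load changes. For impedance and constant-power loads in a $\pm5\%$ band, passivity limits the constant-power share to $47.4\%$, and current sharing cannot exceed this limit. The limit for exact power sharing is $90.5\%$. A share of $100\%$ is possible if the powers of the sources may differ by $1.11\%$, and no voltage-dependent scaling of a common setpoint achieves this with a smaller spread.
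\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{any} loads in a DC microgrid are tightly regulated converters which draw constant power. Their current rises when their voltage falls, so they are not incrementally passive. This is a difficulty for plug-and-play control, where passivity is the usual means of obtaining guarantees for an unknown network.

Malan, Jan\'e-Soneira, Strehle and Hohmann \cite{Malan} study a microgrid in which some buses are unactuated and each distributed generation unit (DGU) regulates its \emph{power}. A four-stage distributed controller equalises these powers and regulates a weighted average of all bus voltages. Their analysis needs strictly passive loads at the unactuated buses, and they leave non-passive loads at arbitrary locations as future work. However, a source of constant power has a positive incremental conductance, of about the same size as the negative one of the load that it feeds. We therefore ask: \emph{how much non-passive load does power sharing itself compensate when nothing is known about the network, and which way of sharing compensates the most?}

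\paragraph*{Literature Review}
The topology-independent current sharing results in \cite{Nahata1,Nahata2} bound the non-passive part of each load by its conductance, and the large-signal result in \cite{Skaga} treats impedance and current loads. Guarantees for more general loads use network data. De Persis, Weitenberg and D\"orfler \cite[Theorem~4]{DePersis} prove local convergence to power sharing if an equivalent conductance matrix of the network is positive definite. This matrix already contains the incremental conductances of the sources. In \cite{Najafirad}, controllers are synthesised from matrix inequalities for a given network. Chen et al.\ \cite{Chen} certify a nonsingular dispatch Jacobian from line losses and effective resistances. They also observe that a singular Jacobian excludes exponential stability for any controller.

Other work treats the electrical dynamics for unknown topologies. In \cite{Belk,Cavanagh}, constant-power loads are fed by voltage sources, and stability follows from sufficiently large capacitors and bounds on the load and line resistance. The conditions in \cite{Laib,Chevalier} go beyond passivity for linearised models. In \cite{Chevalier}, zero frequency is left out of the test by assuming operation away from the loadability limit. The limit found below arises at exactly this frequency. To our knowledge, no necessary and sufficient topology-independent load condition for power sharing has been given.

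\paragraph*{Main Contribution}
We use the model of \cite{Malan} in a band $[\vlo,\vhi]$ centred on the voltage reference. DGU $k$ injects the steady-state power $\sigma(v_k)u$, where $u$ is common to all DGUs and $\sigma$ is a \emph{sharing rule}. For ZIP loads $Z^{-1}v+I+P/v$ with nonnegative coefficients, we obtain the following results.
\begin{enumerate}
\item For each scale-invariant load class containing a non-passive load, we characterise the rules for which all networks have at most one operating point in the band. The same rules are those for which all operating points can be robustly stabilised, given local conditions on the capacitances and converters (Theorem~\ref{thm:main}).
\item For exact power sharing, the criterion is
\begin{equation}\label{eq:limit}
P\;\le\;\frac{\vlo^2}{\vhi-\vlo}\Bigl(\vhi Z^{-1}+\frac{I}{2}\Bigr).
\end{equation}
This exceeds the passivity bound $P\le\vlo^2Z^{-1}$ by at least the factor $\vhi/(\vhi-\vlo)$, which is $10.5$ for a $\pm5\%$ band. For current sharing, passivity is necessary (Corollary~\ref{cor:limit}).
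\item Beyond \eqref{eq:limit}, we find an admissible rule of least spread. For pure constant-power loads, the spread is $(\vhi/\vlo-1)^2$, which is of second order in the width of the band (Corollary~\ref{cor:opt}).
\item Under the criterion and the local conditions, we prove that the controller of \cite{Malan} with ideal integrators and small gains yields exponential convergence of every solution that stays in a prescribed operating region. The proof covers the inductive lines and the nonlinear DGU dynamics (Theorem~\ref{thm:stab}).
\end{enumerate}
As in \cite{Malan}, the existence of an operating point is assumed where stability is asserted. The topology and the actuation states are arbitrary but constant in time. The limits are worst-case statements, and a particular network may tolerate more.

\paragraph*{Paper Organisation}
Section~\ref{sec:prelim} collects elementary tools. Sections~\ref{sec:problem} and~\ref{sec:control} describe the microgrid and the controller. Section~\ref{sec:passivity} analyses the subsystems, and Section~\ref{sec:stability} proves the main results. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

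\paragraph*{Notation and Preliminaries}
A steady-state value is written $\hat x$, and $\tilde x=x-\hat x$. The vector of ones is $\one$, and scalar functions act on vectors entrywise. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|$ for the $L_2$ norm on an interval $[t_0,t_1]$. The band is $\V=[\vlo,\vhi]=[\vref-\Delta,\vref+\Delta]$, with interior $\V^\circ$. We take $0<\Delta\le0.3\,\vref$, so that $\vhi<2\vlo$.

\section{Preliminaries}\label{sec:prelim}

We first introduce the quantity that will replace the slope of a load characteristic. We then record two standard estimates.

\subsection{Static Functions}

\begin{definition}[Tangent value]
For $f\in C^1(\V)$ and $c>\vhi$, let
\begin{equation}\label{eq:T}
T_cf(v):=f(v)+(c-v)f'(v)=(c-v)^2\frac{\mathrm d}{\mathrm dv}\frac{f(v)}{c-v}.
\end{equation}
\end{definition}

Thus $T_cf(v)$ is the value at $c$ of the tangent to $f$ at $v$. A load $f$ is called \emph{passive} if $f'\ge0$ on $\V$. Note that $T_cf/c\to f'$ as $c\to\infty$.

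\begin{proposition}[Secants]\label{prop:secant}
Let $v,\hat v\in\V$ and $D=(f(v)-f(\hat v))/(v-\hat v)$, with $D=f'(\hat v)$ if $v=\hat v$. Then $f(\hat v)+(c-\hat v)D$ is an average of $T_cf$, with positive weight, over the interval between $\hat v$ and $v$.
\end{proposition}
\begin{proof}
The case $v=\hat v$ is \eqref{eq:T}. Otherwise,
\[
f(\hat v)+(c-\hat v)D=\frac{(c-v)(c-\hat v)}{v-\hat v}\left(\frac{f(v)}{c-v}-\frac{f(\hat v)}{c-\hat v}\right)
=\frac{\int_{\hat v}^{v}T_cf(x)(c-x)^{-2}\,\mathrm dx}{\int_{\hat v}^{v}(c-x)^{-2}\,\mathrm dx}.\qedhere
\]
\end{proof}

\subsection{Integral Estimates}

\begin{proposition}[$L_2$ estimates]\label{prop:L2}
\emph{(i)} If $\dot x=-a(t)x+w$ is a scalar equation with $a(t)\ge\underline a>0$, then $\|x\|\le\|w\|/\underline a+|x(t_0)|/\sqrt{2\underline a}$.

\emph{(ii)} Suppose that $|\dot{\bm x}|\le\Lambda|\bm x|$ on $[0,T]$ and that $\|\bm x\|^2\le\Gamma|\bm x(t_0)|^2$ on each subinterval $[t_0,t_1]$. Then $|\bm x(t)|\le Me^{-at}|\bm x(0)|$ on $[0,T]$, where $M,a>0$ depend only on $\Lambda$ and $\Gamma$.
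\end{proposition}
\begin{proof}
For (i), multiply by $x$ and integrate to get $\underline a\|x\|^2\le\|x\|\|w\|+x(t_0)^2/2$. Part (ii) is Datko's argument. For $t\le t_1$, we have $|\bm x(t_1)|^2\le\Gamma'|\bm x(t)|^2$ with $\Gamma'=1+2\Lambda\Gamma$. Integration over $t$ gives $(t_1-t_0)|\bm x(t_1)|^2\le\Gamma\Gamma'|\bm x(t_0)|^2$. Hence $|\bm x|$ is at least halved over each interval of length $4\Gamma\Gamma'$.
\end{proof}

\section{Problem Description}\label{sec:problem}

This section recalls the microgrid of \cite{Malan}, adds the sharing rule, and states the objectives and assumptions.

\subsection{DC Network}

The network is a connected graph on $N\ge2$ buses with incidence matrix $\bm E$. Bus $k$ is actuated if $\alpha_k=1$ and unactuated if $\alpha_k=0$. The fraction $\beta=\sum_k\alpha_k/N$ of actuated buses is positive. The bus voltages $\bm v$ and the line currents $\bm i_{\mathrm t}$ obey
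\begin{align}
C_k\dot v_k&=i_k-I_{\mathrm L,k}(v_k)-(\bm E\bm i_{\mathrm t})_k,\label{eq:bus}\\
L_{kl}\,\dot i_{\mathrm t,kl}&=-R_{kl}\,i_{\mathrm t,kl}+(\bm E^T\bm v)_{kl},\label{eq:line}
\end{align}
where $C_k,L_{kl},R_{kl}>0$ and $i_k=0$ at unactuated buses. We set $\bm C=\Diag[C_k]$, $\bm R_{\mathrm t}=\Diag[R_{kl}]$, $\bm Y=\bm E\bm R_{\mathrm t}^{-1}\bm E^T$ and $\tau_{kl}=L_{kl}/R_{kl}$.

The loads $I_{\mathrm L,k}$ are $C^1$ functions on $\V$. For a ZIP load,
\begin{equation}\label{eq:zip}
I_{\mathrm L}(v)=Z^{-1}v+I+\frac Pv,\qquad T_cI_{\mathrm L}(v)=Z^{-1}c+I+P\,\frac{2v-c}{v^2}.
\end{equation}

\subsection{DGU Power Regulator}

Each actuated bus carries a buck converter with the proportional-integral (PI) power regulator of \cite{Malan},
\begin{equation}\label{eq:dgu}
\dot e_k=p_k^*-v_ki_k,\qquad
L_k\dot i_k=k_{\mathrm d}^P(p_k^*-v_ki_k)+k_{\mathrm d}^Ie_k-R_ki_k-v_k+\vref .
\end{equation}
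Here $L_k,k_{\mathrm d}^P,k_{\mathrm d}^I>0$, and $R_k\ge0$ is the sum of the filter resistance and the injected damping. The setpoint is computed from a control signal $u_k$ as
\begin{equation}\label{eq:rule}
p_k^*=\sigma(v_k)\,u_k ,
\end{equation}
where the sharing rule $\sigma$ is a positive $C^1$ function on $\V$. Exact power sharing, as in \cite{Malan}, is $\sigma\equiv1$. Current sharing is $\sigma(v)=v$. We write $\psi(v)=\sigma(v)/v$ and $\bm\Psi(\bm v)=\Diag[\alpha_k\psi(v_k)]$.

\subsection{Control Problem}

Fix an odd $C^1$ weighting function $h$ with $h'>0$, such as the one in \cite{Malan}. The following should hold in steady state.

\begin{objective}[Weighted voltage regulation]\label{obj:v}
$\sum_kh(\vref-\hat v_k)=0$, where the sum is over all buses.
\end{objective}
\begin{objective}[Sharing]\label{obj:p}
There is a $\hat u>0$ such that $\hat v_k\hat i_k=\sigma(\hat v_k)\hat u$ at every actuated bus.
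\end{objective}

Accordingly, an \emph{operating point} is a pair $(\hat{\bm v},\hat u)\in(\V^\circ)^N\times(0,\infty)$ with
\begin{equation}\label{eq:op}
\bm Y\hat{\bm v}+\bm I_{\mathrm L}(\hat{\bm v})=\hat u\,\bm\Psi(\hat{\bm v})\one,\qquad \one^Th(\vref\one-\hat{\bm v})=0 .
\end{equation}
Our negative results concern the following class of controllers, whose members may be centralised and may know the network.

\begin{definition}[Robust stabilisability]\label{def:robust}
An operating point is \emph{robustly stabilisable} if \eqref{eq:dgu} can be replaced by a finite-dimensional $C^1$ dynamic feedback of the whole microgrid state, which sets $\dot i_k$ at the actuated buses, such that:
\begin{itemize}
\item the closed loop has an equilibrium with voltages $\hat{\bm v}$ and a Hurwitz Jacobian;
\item for all sufficiently small constant currents $\bm d\in\mathbb R^N$ added to the loads, the nearby equilibrium meets Objectives~\ref{obj:v} and~\ref{obj:p}.
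\end{itemize}
\end{definition}

Our positive results use two assumptions. The first one replaces the passivity of the loads.

\begin{assumption}[Tangent condition]\label{ass:T}
There is a $c>\vhi$ such that $T_c\psi\le0$ and $T_cI_{\mathrm L,k}\ge0$ on $\V$ for all $k$, and $T_cI_{\mathrm L,k}>0$ on $\V^\circ$ for at least one $k$.
\end{assumption}

For $\sigma\equiv1$, we have $T_c\psi=(2v-c)/v^2$, so the condition on $\psi$ is $c\ge2\vhi$. In this case, strictly passive loads satisfy Assumption~\ref{ass:T} for large $c$.

The second assumption concerns the dynamics only. Given an operating point, choose $\overline u>\hat u$ and $\overline i>\max_k\hat i_k$. The \emph{operating region} $\mathcal O$ is the set of closed-loop states with $\bm v\in\V^N$ and with $|i_k|\le\overline i$ and $|u_k|\le\overline u$ at the actuated buses. With maxima taken over $\V$, put
\begin{equation}\label{eq:b}
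B=k_{\mathrm d}^P\vlo,\qquad b_{1,k}=1+R_k\overline u\max|\psi'|,\qquad b_2=1+k_{\mathrm d}^P\bigl(\overline i+\overline u\max|\sigma'|\bigr).
\end{equation}

\begin{assumption}[Local dynamic conditions]\label{ass:C}
The actuated buses satisfy $R_k\le B$ and $6L_kk_{\mathrm d}^I\le k_{\mathrm d}^PB$. Moreover, for some $\tau\ge2\max\tau_{kl}$ and $\delta>0$, and for all $k$ and $v\in\V$,
\begin{equation}\label{eq:cap}
C_k+\tau I_{\mathrm L,k}'(v)\ge\alpha_k\eta_k+\delta,\qquad
\eta_k:=\frac{2b_{1,k}}{k_{\mathrm d}^I\vlo}+\Bigl(\tau+\frac{3L_k}{B}\Bigr)\frac{4b_{1,k}+2b_2}{B}.
\end{equation}
\end{assumption}

Condition \eqref{eq:cap} is a capacitor condition of the kind used in \cite{Belk,Cavanagh}, with an extra term for the power regulator. Section~\ref{sec:examples} shows that the components in \cite{Malan} meet it comfortably.

\section{Control Structure}\label{sec:control}

We now recall the four-stage controller of \cite{Malan}, here with ideal integrators, and describe its equilibria.

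\subsection{Four-Stage Controller}

Let $\Lap$ be the Laplacian of a connected undirected communication graph on the buses, and let $\lambda_2$ be its smallest positive eigenvalue. Stages $m=2,4$ are the dynamic distributed averaging (DDA) filters of \cite{Freeman},
\begin{equation}\label{eq:dda}
\dot{\bm x}_m=-\gamma\bm x_m-k_{\mathrm a}^P\Lap\bm x_m+k_{\mathrm a}^I\Lap\bm z_m+\gamma\bm y_{m-1},\qquad
\dot{\bm z}_m=-k_{\mathrm a}^I\Lap\bm x_m .
\end{equation}
Stage~1 weighs the voltage errors, Stage~3 consists of local PI controllers, and Stage~4 supplies the control signal:
\begin{equation}\label{eq:pi}
\bm y_1=h(\vref\one-\bm v),\qquad \dot{\bm x}_3=\bm x_2,\qquad
\bm y_3=\varepsilon\,(k_{\mathrm c}^I\bm x_3+k_{\mathrm c}^P\bm x_2),\qquad \bm u=\bm x_4 .
\end{equation}
All parameters are positive. Only the common PI gain $\varepsilon$ will be restricted.

\subsection{Equilibrium Analysis}

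The quantities $\bm z_2+k_{\mathrm a}^I\Lap\bm x_3$ and $\one^T\bm z_4$ are constant along solutions. We call their joint level sets \emph{leaves}, and stability is always understood within a leaf.

\begin{proposition}[Closed-loop equilibria]\label{prop:eq}
At every closed-loop equilibrium, $\bm u=\hat u\one$ for some $\hat u$, and \eqref{eq:op} holds. Conversely, each operating point corresponds to exactly one equilibrium on each leaf.
\end{proposition}
\begin{proof}
The controller is at rest if and only if
\[
\bm x_2=\bm 0,\qquad \bm x_4=\hat u\one,\qquad k_{\mathrm a}^I\Lap\bm z_2=-\gamma\bm y_1,\qquad k_{\mathrm a}^I\Lap\bm z_4=\gamma(\hat u\one-\varepsilon k_{\mathrm c}^I\bm x_3).
\]
The third equation is solvable if and only if $\one^T\bm y_1=0$. Setting the derivatives in \eqref{eq:bus}, \eqref{eq:line} and \eqref{eq:dgu} to zero gives the current balance in \eqref{eq:op} and determines $\bm i_{\mathrm t}$, $i_k$ and $e_k$. On a given leaf, $\one^T\bm z_2$ is fixed, so the third equation determines $\bm z_2$ and hence $\Lap\bm x_3$. The fourth equation then determines $\one^T\bm x_3$ and, since $\one^T\bm z_4$ is fixed, also $\bm z_4$.
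\end{proof}

\section{Subsystem Passivity Analysis}\label{sec:passivity}

The loads need not be passive one by one. We show that the static network formed by the loads, the sources and the line resistances is nevertheless strictly passive about any operating point. We then bound the effects of the DGU, line and controller dynamics. Throughout this section, Assumption~\ref{ass:T} holds and $(\hat{\bm v},\hat u)$ is an operating point.

\subsection{Static Network Passivity}

Let $f_k=I_{\mathrm L,k}-\alpha_k\hat u\psi$, and let $D_k$ be the secant slope of $f_k$ between $\hat v_k$ and $v_k$. By \eqref{eq:op},
\begin{equation}\label{eq:Phi}
\bm\Phi(\bm v):=\bm Y\bm v+\bm f(\bm v)=\bm J(\bm v)\ve,\qquad \bm J(\bm v):=\bm Y+\Diag[D_k].
\end{equation}

\begin{theorem}[Network passivity and uniqueness]\label{thm:net}
There is a $\mu>0$ such that, for all $\bm v\in\V^N$, the eigenvalues of $\bm J(\bm v)$ are at least $\mu$ and the entries of $\bm J(\bm v)^{-1}$ are nonnegative. In particular, $\ve^T\bm\Phi(\bm v)\ge\mu|\ve|^2$. If $T_cI_{\mathrm L,k}\ge\underline m>0$ on $\V$ for all $k$, one may take $\mu=\underline m/c$. Furthermore, there is no other operating point.
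\end{theorem}
\begin{proof}
Let $\bm\varphi=c\one-\hat{\bm v}$, which has positive entries, and let $\bm m=\bm J(\bm v)\bm\varphi$. Since $\bm Y\bm\varphi=-\bm Y\hat{\bm v}=\bm f(\hat{\bm v})$,
\[
m_k=f_k(\hat v_k)+(c-\hat v_k)D_k .
\]
By Proposition~\ref{prop:secant}, $m_k$ is an average of $T_cf_k$, and $T_cf_k\ge T_cI_{\mathrm L,k}$. Thus $m_k\ge0$ for all $k$. Because $\hat v_k\in\V^\circ$, also $m_k>0$ for some $k$. Expanding the squares shows that, for $\bm x\in\mathbb R^N$,
\begin{equation}\label{eq:ground}
\bm x^T\bm J(\bm v)\bm x=\sum_{\text{lines }kl}\frac{\varphi_k\varphi_l}{R_{kl}}\Bigl(\frac{x_k}{\varphi_k}-\frac{x_l}{\varphi_l}\Bigr)^2+\sum_k\frac{m_k}{\varphi_k}x_k^2 .
\end{equation}
As the network is connected, $\bm J(\bm v)$ is positive definite. It is continuous on the compact set $\V^N$, which gives $\mu$. The explicit value follows from the last sum in \eqref{eq:ground}. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse \cite[Ch.~6]{Berman}.

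If $(\bm v,u)$ is another operating point, then $\ve=(u-\hat u)\bm J(\bm v)^{-1}\bm\Psi(\bm v)\one$. The entries of $\ve$ are therefore all nonnegative or all nonpositive. Both points meet Objective~\ref{obj:v} and $h$ is strictly increasing, so $\ve=\bm 0$. Hence $u=\hat u$.
\end{proof}

\begin{remark}[Related conditions]
Identity \eqref{eq:ground} is the classical ground-state transformation. The monotonicity of $f_k(v)/(c-v)$ is an analogue of the uniqueness condition for sublinear elliptic equations in \cite{Brezis}. For $\sigma\equiv1$, the matrix $\bm J(\hat{\bm v})$ is the equivalent conductance matrix whose definiteness is assumed in \cite[Theorem~4]{DePersis}. The above proof of definiteness does not use Objective~\ref{obj:v} and is unchanged if the sources have different positive ratings. It thus verifies that assumption within the band for every topology.
\end{remark}

\subsection{Microgrid Dynamics}\label{sec:dyn}

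Let Assumption~\ref{ass:C} hold as well. Consider a closed-loop solution that lies in $\mathcal O$ on $[t_0,t_1]$, and let $\tilde{\bm X}$ be the deviation of its full state from the equilibrium on its leaf. We use two symbols whose values may change from line to line.
\begin{itemize}
\item $K$ denotes a positive constant that depends only on the \emph{component data}. These are $\V$, $\sigma$, $h$, $\tau$, $\delta$, $\overline i$, $\overline u$, $\mu$, the regulator and controller gains other than $\varepsilon$, and upper bounds on $C_k$ and $|I_{\mathrm L,k}'|$.
\item $\chi$ denotes a term $K'|\tilde{\bm X}(t_0)|$. Here $K'$ may also depend on the two graphs, the remaining circuit parameters and $\varepsilon$, but not on the solution or the interval.
\end{itemize}
The states that enter the closed loop nonlinearly range over a compact convex set in $\mathcal O$. Hence $|\dot{\tilde{\bm X}}|\le\Lambda|\tilde{\bm X}|$ in $\mathcal O$ for some $\Lambda$. For the same reason, the initial values of all error signals and derivatives used below are bounded by $\chi$.

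Define the tracking error $\iota_k=i_k-\alpha_k\psi(v_k)u_k$, which is zero at unactuated buses.

\begin{proposition}[DGU gain]\label{prop:dgu}
At each actuated bus, $\|\iota_k\|+\tau\|\dot i_k\|\le\eta_k\|\dot v_k\|+K\|\dot u_k\|+\chi$.
\end{proposition}

The proof is given in Appendix~\ref{app}. The next result shows that the microgrid follows its static characteristic when the input varies slowly.

\begin{proposition}[Microgrid response]\label{prop:mg}
The residual $\bm\rho:=\ve-\bm J(\bm v)^{-1}\bm\Psi(\bm v)\ue$ satisfies
\begin{equation}\label{eq:rho}
\|\bm\rho\|^2\le K\|\dot{\bm u}\|\bigl(\|\ve\|+\|\ue\|+\|\dot{\bm u}\|\bigr)+\chi^2 .
\end{equation}
The same bound holds for $\|\dot{\bm v}\|^2$, $\|\bm\iota\|^2$ and $\|\bm R_{\mathrm t}^{1/2}\bm j\|^2$, where $\bm j:=\bm i_{\mathrm t}-\bm R_{\mathrm t}^{-1}\bm E^T\bm v$.
\end{proposition}
\begin{proof}
Equation \eqref{eq:line} reads $\dot i_{\mathrm t,kl}=-j_{kl}/\tau_{kl}$. Together with \eqref{eq:bus} and its derivative, this gives
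\begin{align}
\bm C\dot{\bm v}&=-\bm\Phi(\bm v)+\bm\Psi\ue+\bm\iota-\bm E\bm j,\label{eq:vdot}\\
\bm C\ddot{\bm v}&=\dot{\bm i}-\Diag[I_{\mathrm L,k}']\dot{\bm v}+\bm E\Diag[\tau_{kl}^{-1}]\bm j,\notag\\
\tfrac{\mathrm d}{\mathrm dt}j_{kl}&=-j_{kl}/\tau_{kl}-(\bm E^T\dot{\bm v})_{kl}/R_{kl}.\notag
\end{align}
Let $F$ be the potential with $\nabla F=\bm\Phi$ and $F(\hat{\bm v})=0$. Integrating along the segment from $\hat{\bm v}$ to $\bm v$ and using Theorem~\ref{thm:net} yields $F\ge\mu|\ve|^2/2$. Following \cite{Brayton,Belk,Cavanagh}, we use the mixed potential
\[
S=F(\bm v)+\frac\tau2\dot{\bm v}^T\bm C\dot{\bm v}+\frac12\sum_{kl}R_{kl}\Bigl(\frac{\tau}{\tau_{kl}}-1\Bigr)j_{kl}^2\;\ge\;\frac\mu2|\ve|^2
\]
as a storage function. In $\dot S$, the products $j_{kl}(\bm E^T\dot{\bm v})_{kl}$ cancel. Since $\tau/\tau_{kl}\ge2$, we obtain
\begin{equation}\label{eq:Sdot}
\dot S\le-\sum_k(C_k+\tau I_{\mathrm L,k}')\dot v_k^2-\frac2\tau|\bm R_{\mathrm t}^{1/2}\bm j|^2+\dot{\bm v}^T(\bm\iota+\tau\dot{\bm i})+\dot{\bm v}^T\bm\Psi\ue .
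\end{equation}

To integrate the last term, let $\pi_k=\alpha_k\int_{\hat v_k}^{v_k}\psi$. Then $\dot{\bm\pi}=\bm\Psi\dot{\bm v}$ and $|\bm\pi|\le K|\ve|$. At time $t_1$, we have $\bm\pi^T\ue\le S+K|\ue|^2$ and $|\ue|^2\le\chi^2+2\|\ue\|\|\dot{\bm u}\|$. Integration by parts therefore gives
\[
\int_{t_0}^{t_1}\dot{\bm v}^T\bm\Psi\ue\,\mathrm dt\le S(t_1)+K\|\dot{\bm u}\|\bigl(\|\ve\|+\|\ue\|\bigr)+\chi^2 .
\]
Now integrate \eqref{eq:Sdot}, and apply Proposition~\ref{prop:dgu} and \eqref{eq:cap} at each bus. As $S(t_0)\le\chi^2$,
\[
\delta\|\dot{\bm v}\|^2+\frac2\tau\|\bm R_{\mathrm t}^{1/2}\bm j\|^2\le(K\|\dot{\bm u}\|+\chi)\|\dot{\bm v}\|+K\|\dot{\bm u}\|\bigl(\|\ve\|+\|\ue\|\bigr)+\chi^2 .
\]
Young's inequality gives the claim for $\dot{\bm v}$ and $\bm j$, and Proposition~\ref{prop:dgu} then gives it for $\bm\iota$.

Finally, \eqref{eq:Phi} and \eqref{eq:vdot} show that $\bm\rho=\bm J^{-1}(\bm\iota-\bm C\dot{\bm v}-\bm E\bm j)$. Here $|\bm J^{-1}|\le1/\mu$. Moreover, $|D_k|\le K$, so
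\[
|\bm J^{-1}\bm E\bm R_{\mathrm t}^{-1/2}|^2=|\bm J^{-1}\bm Y\bm J^{-1}|=|\bm J^{-1}-\bm J^{-1}\Diag[D_k]\bm J^{-1}|\le K .
\]
This proves \eqref{eq:rho}.
\end{proof}

\subsection{Controller Dynamics}

By the mean value theorem, $\tilde{\bm y}_1=-\bm H(t)\ve$ for a diagonal matrix $\bm H$ with entries in $[1/K,K]$. Let $\bm q=\one/\sqrt N$. On a leaf, the controller is a single integrator in parallel with a stable system of small gain.

\begin{proposition}[Controller decomposition]\label{prop:ctrl}
On a leaf, the controller error state has linear coordinates consisting of a scalar $\theta$ and the state of a Hurwitz linear system driven by $\tilde{\bm y}_1$. Moreover, $\ue=\theta\bm q+\bm w$, where
\begin{equation}\label{eq:ctrl}
\dot\theta=-\varepsilon k_{\mathrm c}^I\bm q^T\bm H\ve,\qquad
\|\bm w\|\le\varepsilon K(1+\lambda_2^{-2})\|\ve\|+\chi,\qquad
\|\dot{\bm u}\|\le\varepsilon K\|\ve\|+\chi .
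\end{equation}
\end{proposition}

This proof is also given in Appendix~\ref{app}.

\section{Interconnected Stability}\label{sec:stability}

We first combine the subsystem estimates. We then show that the tangent condition cannot be weakened for ZIP loads, and derive the load limit and the optimal sharing rule.

\subsection{Stability with Ideal Integrators}

\begin{theorem}[Closed-loop stability]\label{thm:stab}
Consider a microgrid with an operating point, and let Assumptions~\ref{ass:T} and~\ref{ass:C} hold. There is an $\varepsilon_0>0$, depending only on the component data of Section~\ref{sec:dyn}, with the following property. If
\begin{equation}\label{eq:gain}
0<\varepsilon\le\varepsilon_0\min\{\beta^2,\beta\lambda_2^2\},
\end{equation}
then there are $M,a>0$ such that every closed-loop solution satisfies $|\tilde{\bm X}(t)|\le Me^{-at}|\tilde{\bm X}(0)|$ for as long as it has remained in $\mathcal O$. In particular, the equilibrium on each leaf is locally exponentially stable.
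\end{theorem}
\begin{proof}
Substituting $\ve=\bm J^{-1}\bm\Psi(\theta\bm q+\bm w)+\bm\rho$ into \eqref{eq:ctrl} gives
\[
\dot\theta=-\varepsilon k_{\mathrm c}^I\bigl(g(t)\theta+\bm q^T\bm H(\bm J^{-1}\bm\Psi\bm w+\bm\rho)\bigr),\qquad g=\bm q^T\bm H\bm J^{-1}\bm\Psi\bm q .
\]
Entrywise, $\bm J\one=(D_k)\le K\one$ and $\bm J^{-1}\ge0$. Hence $\bm J^{-1}\one\ge\one/K$. Since $\bm J$ is symmetric, it follows that $g\ge\beta/K$. Proposition~\ref{prop:L2}(i) now yields $\|\theta\|\le(K/\beta)(\|\bm w\|+\|\bm\rho\|)+\chi$.

Set $Q=\|\ve\|+\|\ue\|$. From $\|\ue\|\le\|\theta\|+\|\bm w\|$ and $\|\ve\|\le K\|\ue\|+\|\bm\rho\|$, we get
\[
Q\le\frac K\beta\bigl(\|\bm w\|+\|\bm\rho\|\bigr)+\chi .
\]
For $\varepsilon\le1$, \eqref{eq:rho} and \eqref{eq:ctrl} give $\|\bm\rho\|^2\le K(\varepsilon Q+\chi)(Q+\chi)+\chi^2$. Using $\chi Q\le\varepsilon Q^2+\chi^2/\varepsilon$, we find $\|\bm\rho\|\le K\sqrt\varepsilon\,Q+\chi$. Therefore,
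\[
Q\le\frac K\beta\Bigl(\varepsilon(1+\lambda_2^{-2})+\sqrt\varepsilon\Bigr)Q+\chi\le K\bigl(2\varepsilon_0+\sqrt{\varepsilon_0}\bigr)Q+\chi .
\]
Choose $\varepsilon_0\le1$ such that the factor in front of $Q$ is at most $1/2$. Then $Q\le\chi$.

By Propositions~\ref{prop:dgu}--\ref{prop:ctrl}, the controller error states and the signals $\bm\iota$, $\dot{\bm i}$ and $\bm j$ now have norms at most $\chi$. The definitions of $\bm\iota$ and $\bm j$ give the same bound for $\tilde{\bm i}$ and $\tilde{\bm i}_{\mathrm t}$, and the second equation in \eqref{eq:dgu} gives it for $\tilde e_k$. Hence $\|\tilde{\bm X}\|\le\chi$ on every interval spent in $\mathcal O$, and Proposition~\ref{prop:L2}(ii) applies. The equilibrium is an interior point of $\mathcal O$, so the resulting bound prevents solutions that start close to it from leaving $\mathcal O$.
\end{proof}

\begin{remark}[Independence of the electrical network]
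Suppose that all loads have a margin $T_cI_{\mathrm L,k}\ge\underline m>0$, which is the counterpart of strict passivity in \cite{Malan}. Then $\mu=\underline m/c$. For given component data, the bound \eqref{eq:gain} thus depends on the two graphs and the actuation states only through $\beta$ and $\lambda_2$. The constants $M$ and $a$ may depend on the network. Theorem~\ref{thm:stab} does not require the loads to be of ZIP type or to be positive.
\end{remark}

\begin{remark}[Ideal integrators]
The proof is a low-gain integral control argument in the tradition of \cite{Davison}. Because \eqref{eq:rho} involves $\dot{\bm u}$, it is not subject to the cascade obstacle for static supply rates, which led to the use of leaky integrators in \cite{Malan}.
\end{remark}

\subsection{Exact Characterisation}

A \emph{load class} $\mathfrak L$ is a set of ZIP loads with $Z^{-1},I,P\ge0$ which is closed under multiplication by nonnegative numbers. It prescribes the composition of the loads and leaves their size free. Such a load is non-passive exactly when $I_{\mathrm L}'(\vlo)<0$. If $\mathfrak L$ contains a non-passive load, define
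\begin{equation}\label{eq:cstar}
c^*:=\inf\Bigl\{\vlo-\frac{I_{\mathrm L}(\vlo)}{I_{\mathrm L}'(\vlo)}\;:\;I_{\mathrm L}\in\mathfrak L,\ I_{\mathrm L}'(\vlo)<0\Bigr\}.
\end{equation}
Since $I_{\mathrm L}+vI_{\mathrm L}'=2Z^{-1}v+I\ge0$, we have $c^*\ge2\vlo>\vhi$. A class containing a pure constant-power load has $c^*=2\vlo$.

\begin{theorem}[Admissible sharing rules]\label{thm:main}
Let $\mathfrak L$ be a load class containing a non-passive load, and let $\sigma$ be a sharing rule. Consider all microgrids with loads in $\mathfrak L$, of any size and with any topology, line resistances and actuation states. The following are equivalent.
\begin{enumerate}
\item[(a)] The function $\sigma(v)/\bigl(v(c^*-v)\bigr)$ is nonincreasing on $\V$.
\item[(b)] Each microgrid has at most one operating point.
\item[(c)] Each operating point for which Assumption~\ref{ass:C} holds is locally exponentially stable on every leaf under the controller \eqref{eq:dda}--\eqref{eq:pi}, for every connected communication graph and all sufficiently small $\varepsilon>0$.
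\item[(d)] Each operating point for which Assumption~\ref{ass:C} holds is robustly stabilisable.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Sufficiency.} By \eqref{eq:T}, (a) says that $T_{c^*}\psi\le0$. By \eqref{eq:cstar}, $T_{c^*}I_{\mathrm L}(\vlo)\ge0$ for all $I_{\mathrm L}\in\mathfrak L$. The derivative of $T_{c^*}I_{\mathrm L}$ is $2P(c^*-v)/v^3$, and for $P=0$ the function equals $Z^{-1}c^*+I$. Hence $T_{c^*}I_{\mathrm L}>0$ on $\V^\circ$ for every nonzero load in $\mathfrak L$. Summing the current balance in \eqref{eq:op} shows that a microgrid with an operating point has a nonzero load. Thus Assumption~\ref{ass:T} holds, and Theorems~\ref{thm:net} and~\ref{thm:stab} give (b) and (c).

Next, (c) implies (d). Restricted to a leaf, the regulators and the four-stage controller form a $C^1$ dynamic feedback. Exponential stability implies a Hurwitz Jacobian, and Proposition~\ref{prop:eq} also applies to the perturbed loads.

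\emph{Necessity.} Suppose that (a) fails. We construct counterexamples to (b) and (d).

\emph{Step 1: a feeder.} There is a $v_1\in\V^\circ$ with $T_{c^*}\psi(v_1)>0$. By \eqref{eq:cstar} and continuity, we can choose $I_{\mathrm L}\in\mathfrak L$ and $v_0\in(\vlo,v_1)$ with $I_{\mathrm L}'(v_0)<0$, such that $c_0=v_0-I_{\mathrm L}(v_0)/I_{\mathrm L}'(v_0)>\vhi$ satisfies $T_{c_0}\psi(v_1)>0$.

A \emph{feeder} consists of an actuated bus without load, joined by a line of resistance $R=(v_1-v_0)/I_{\mathrm L}(v_0)$ to an unactuated bus with load $I_{\mathrm L}$. In steady state, its source voltage $v$ and load voltage $x$ are related by $v=x+RI_{\mathrm L}(x)$. At $x=v_0$, the right-hand side has the value $v_1$ and the derivative $(c_0-v_1)/(c_0-v_0)>0$. Near $v_1$, the load voltage $x(v)$ and the current $I_{\mathrm F}(v)=I_{\mathrm L}(x(v))$ are therefore $C^1$ functions, and $I_{\mathrm F}'(v_1)/I_{\mathrm F}(v_1)=-1/(c_0-v_1)$. The control signal needed to supply the feeder is $U=I_{\mathrm F}/\psi>0$. It decreases with the voltage, because
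\begin{equation}\label{eq:U}
\frac{U'(v_1)}{U(v_1)}=-\frac1{c_0-v_1}-\frac{\psi'(v_1)}{\psi(v_1)}=-\frac{T_{c_0}\psi(v_1)}{(c_0-v_1)\psi(v_1)}<0 .
\end{equation}

\emph{Step 2: two tied feeders.} Join the source buses of two identical feeders to an unactuated, unloaded hub by lines of conductance $G$. Assign the voltage $v_1$ to the hub and the voltages $v_1\pm\vartheta$ to the two sources, where $\vartheta\ge0$ is small. The currents balance at the hub. They balance at the sources if
\[
\hat u=U(v_1+\vartheta)+\frac{G\vartheta}{\psi(v_1+\vartheta)}=U(v_1-\vartheta)-\frac{G\vartheta}{\psi(v_1-\vartheta)} .
\]
The two expressions agree for the choice
\begin{equation}\label{eq:G}
G=\frac{U(v_1-\vartheta)-U(v_1+\vartheta)}{\vartheta\bigl(\psi(v_1+\vartheta)^{-1}+\psi(v_1-\vartheta)^{-1}\bigr)}\quad(\vartheta>0),
\qquad G=-\psi(v_1)U'(v_1)\quad(\vartheta=0).
\end{equation}
By \eqref{eq:U}, $G>0$ in both cases, and hence $\hat u>0$.

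\emph{Step 3: the voltage objective.} Let $W$ be the sum of $h(\vref-\hat v_k)$ over these five buses. Choose $b$ with $|v_1-\vref|<b<\Delta$, and set $v_-=\vref-b$. The expression $h(\vref-v_+)+h(\vref-v_-)$ is continuous and strictly decreasing in $v_+$, and it vanishes at $v_+=\vref+b$. For a large integer $n$, it therefore equals $-W/n$ at some $v_+\in(v_1,\vhi)$.

Attach $n$ pairs of buses to the hub. Each pair consists of an actuated, unloaded bus at voltage $v_+$ and an unactuated bus at voltage $v_-$. With $i_+=\hat u\psi(v_+)$, give their lines the resistances $(v_+-v_1)/i_+$ and $(v_1-v_-)/i_+$. Give the second bus the multiple of $I_{\mathrm L}$ that draws $i_+$ at $v_-$. A pair exchanges no net current with the hub, so all currents still balance. Objective~\ref{obj:v} now holds, and we have an operating point. It does not depend on the inductances, the capacitances or $R_k$, which we choose to satisfy Assumption~\ref{ass:C}.

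\emph{Step 4: conclusion.} For $\vartheta>0$, exchanging the voltages of the two feeders gives a second operating point of the same microgrid. Thus (b) fails.

For $\vartheta=0$, let $\bm\nu$ have the entries $(1,x'(v_1))$ on the first feeder, $(-1,-x'(v_1))$ on the second, and zero elsewhere. Consider the symmetric matrix $\bm J_0=\bm Y+\Diag[I_{\mathrm L,k}'(\hat v_k)-\alpha_k\hat u\psi'(\hat v_k)]$. The entries of $\bm J_0\bm\nu$ at the feeder loads vanish by the definition of $x(v)$. At the feeder sources, they equal $\pm(I_{\mathrm F}'-\hat u\psi'+G)=\pm(\psi U'+G)=0$. At the hub, the two contributions cancel, and all other entries are zero. Hence
\begin{equation}\label{eq:kernel}
\bm\nu^T\bm J_0=\bm 0,\qquad \bm\nu^T\bm\Psi(\hat{\bm v})\one=0 .
\end{equation}
We finish with the implicit function argument that is also used in \cite[Remark~1]{Chen}. If the point were robustly stabilisable, the closed-loop equilibrium would be a $C^1$ function of $\bm d$. By Objective~\ref{obj:p}, there would be $C^1$ functions $\bm v(\bm d)$ and $u(\bm d)$, equal to $\hat{\bm v}$ and $\hat u$ at $\bm d=\bm 0$, with
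\[
\bm Y\bm v+\bm I_{\mathrm L}(\bm v)+\bm d=u\,\bm\Psi(\bm v)\one .
\]
Differentiate at $\bm d=\bm 0$ in the direction $\bm\nu$ and multiply by $\bm\nu^T$. By \eqref{eq:kernel}, this gives $|\bm\nu|^2=0$, which is a contradiction. Thus (d) fails.
\end{proof}

\subsection{Load Limit and Optimal Sharing Rule}

We call $\sigma$ \emph{admissible} for $\mathfrak L$ if the statements of Theorem~\ref{thm:main} hold. In both corollaries, $\mathfrak L$ contains a non-passive load.

\begin{corollary}[Power sharing and current sharing]\label{cor:limit}
Exact power sharing is admissible if and only if every load in $\mathfrak L$ satisfies \eqref{eq:limit}. Current sharing is never admissible.
\end{corollary}
\begin{proof}
For $\sigma\equiv1$, (a) is equivalent to $c^*\ge2\vhi$. This holds if and only if $T_{2\vhi}I_{\mathrm L}(\vlo)\ge0$ throughout $\mathfrak L$, which is \eqref{eq:limit} by \eqref{eq:zip}. For $\sigma(v)=v$, the function in (a) is $1/(c^*-v)$, which is strictly increasing.
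\end{proof}

The \emph{spread} of a rule is $1-\min_\V\sigma/\max_\V\sigma$. It is the largest relative difference that the rule permits between the steady-state powers of two DGUs in the band.

\begin{corollary}[Optimal sharing rule]\label{cor:opt}
If $c^*<2\vhi$, the least spread of an admissible rule is $(2\vhi/c^*-1)^2$. It is attained by
\begin{equation}\label{eq:opt}
\sigma^*(v)=1-\max\Bigl\{0,\frac{2v}{c^*}-1\Bigr\}^2 .
\end{equation}
In particular, $1-(v/\vlo-1)^2$ is admissible for the class of all ZIP loads with nonnegative coefficients, and its spread $(\vhi/\vlo-1)^2$ is the least possible for this class.
\end{corollary}
\begin{proof}
Since $c^*/2\in[\vlo,\vhi)$, condition (a) implies
\[
\frac{\sigma(\vhi)}{\sigma(c^*/2)}\le\frac{\vhi(c^*-\vhi)}{(c^*/2)^2}=1-\Bigl(\frac{2\vhi}{c^*}-1\Bigr)^2 .
\]
This is the lower bound. The rule \eqref{eq:opt} is positive and $C^1$ on $\V$, and it has this spread. For it, the function in (a) is decreasing for $v\le c^*/2$ and constant for $v\ge c^*/2$.
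\end{proof}

\section{Numerical Examples}\label{sec:examples}

The values in this section are evaluations of the formulas above. Table~\ref{tab} lists the limits for three bands. The constant-power share is $P/(P+Z^{-1}\vref^2)$ for loads with $I=0$. The examples that follow use $\vref=380$~V and $\V=[361,399]$~V.

\begin{table}[!t]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{Topology-Independent Limits (Rounded)}\label{tab}
\begin{tabular}{lccc}
\hline
Voltage band & $\pm2\%$ & $\pm5\%$ & $\pm10\%$\\
\hline
Largest constant-power share of a passive load & $49.0\%$ & $47.4\%$ & $44.8\%$\\
Largest constant-power share under exact power sharing & $96.1\%$ & $90.5\%$ & $81.7\%$\\
Least spread of a rule admitting a share of $100\%$ & $0.17\%$ & $1.11\%$ & $4.94\%$\\
\hline
\end{tabular}
\end{table}

\subsection{Local Dynamic Conditions}

The components in \cite{Malan} have $C_k\ge2.2$~mF, $L_k=1.8$~mH, $R_k=8.2~\Omega$, $k_{\mathrm d}^P=k_{\mathrm d}^I=90$ and $\tau_{kl}=20~\mu$s. Take $\tau=40~\mu$s, $\overline i=350$~A and $\overline u=130$~kW. Then $B=32490~\Omega$, so the first two conditions of Assumption~\ref{ass:C} hold. Furthermore, $\eta_k<0.67$~mF, both for $\sigma\equiv1$ and for $\sigma(v)=1-(v/\vlo-1)^2$. Condition \eqref{eq:cap} thus holds for constant-power loads of up to $4.9$~MW per bus. For these components, the tangent condition is the restrictive one.

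\subsection{A Chain of Feeders}

Consider $n\ge2$ identical feeders. Each has a source at $390$~V, a line of $1~\Omega$, and a constant-power load of $7.4$~kW at $370$~V. Join the sources in a chain by lines of resistance $R_{\mathrm{tie}}$. Under exact power sharing, these voltages and $\hat u=7.8$~kW form an operating point. In the notation of the proof of Theorem~\ref{thm:main},
\[
I_{\mathrm F}'-\hat u\psi'=-\frac{20}{350}+\frac{20}{390}=-\frac{8}{1365}\ \Omega^{-1}.
\]
The conductance Laplacian of the chain has the eigenvalue $4\sin^2(\pi/(2n))/R_{\mathrm{tie}}$, with an eigenvector whose entries sum to zero. If this eigenvalue equals $8/1365~\Omega^{-1}$, the eigenvector extends to a vector $\bm\nu$ satisfying \eqref{eq:kernel}. The operating point is then not robustly stabilisable.

For $n=2$, this requires the very weak tie $R_{\mathrm{tie}}=341.25~\Omega$. For $n=41$, it occurs at $R_{\mathrm{tie}}\approx1.001~\Omega$, so the obstruction also arises when all lines have nearly the same resistance. Under the rule $1-(v/\vlo-1)^2$, the same voltages and the same equal powers form the only operating point, for every $n$ and $R_{\mathrm{tie}}$. With the above components and small $\varepsilon$, this point is exponentially stable by Theorem~\ref{thm:stab}.

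\section{Conclusion}\label{sec:conclusion}

We determined which ZIP loads with nonnegative coefficients are compatible with a given sharing rule on every DC microgrid operating in a voltage band. Passive loads are necessary for current sharing. Power sharing tolerates the much larger class \eqref{eq:limit}, and a local correction of second order in the width of the band extends this to pure constant-power loads. Under local dynamic conditions, a distributed controller with small gains attains these limits, and no smooth centralised controller can exceed them on all networks.

The constant $\varepsilon_0$ has not been optimised or evaluated, and we do not claim that it covers the gains simulated in \cite{Malan}. Sharp gain bounds and persistently switching actuation states remain open.

\appendices
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:dgu}]
We drop the bus index and set
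\[
\zeta=\dot i,\qquad \xi=k_{\mathrm d}^Ie-R\psi(v)u-v+\vref,\qquad b=k_{\mathrm d}^Pv+R,\qquad a=\frac{k_{\mathrm d}^Iv}{b},\qquad \omega_{\mathrm d}=\frac{k_{\mathrm d}^I}{k_{\mathrm d}^P}.
\]
By Assumption~\ref{ass:C}, we have $b\ge B$, $\omega_{\mathrm d}/2\le a\le\omega_{\mathrm d}$ and $\omega_{\mathrm d}L\le B/6$. Since $p^*-vi=-v\iota$, the equations \eqref{eq:dgu} give $b\iota=\xi-L\zeta$ and $k_{\mathrm d}^I\dot e=-a(\xi-L\zeta)$. Differentiating $\xi$ and the second equation in \eqref{eq:dgu} yields
\begin{align*}
\dot\xi&=-a\xi+aL\zeta+w_1,& w_1&=-(1+Ru\psi')\dot v-R\psi\dot u,\\
L\dot\zeta&=-(b-aL)\zeta-a\xi+w_2,& w_2&=-\bigl(1+k_{\mathrm d}^P(i-u\sigma')\bigr)\dot v+k_{\mathrm d}^P\sigma\dot u .
\end{align*}
In $\mathcal O$, \eqref{eq:b} shows that $\|w_m\|\le b_m\|\dot v\|+K\|\dot u\|$ for $m=1,2$. Proposition~\ref{prop:L2}(i), applied to each equation, gives
\[
\|\xi\|\le2L\|\zeta\|+\frac{2}{\omega_{\mathrm d}}\|w_1\|+\chi,\qquad
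\frac56B\|\zeta\|\le\omega_{\mathrm d}\|\xi\|+\|w_2\|+\chi .
\]
Insert the first bound into the second and use $2\omega_{\mathrm d}L\le B/3$. Then
\[
\|\zeta\|\le\frac{4\|w_1\|+2\|w_2\|}{B}+\chi,\qquad
\|\iota\|\le\frac{\|\xi\|+L\|\zeta\|}{B}\le\frac{2\|w_1\|}{k_{\mathrm d}^I\vlo}+\frac{3L}{B}\|\zeta\|+\chi .
\]
In the resulting bound on $\|\iota\|+\tau\|\zeta\|$, the coefficient of $\|\dot v\|$ is $\eta$ from \eqref{eq:cap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ctrl}]
In an orthonormal eigenbasis of $\Lap$, the error dynamics of Stages 2--4 split into one system for each eigenvalue $\lambda$. Its transfer function from $\tilde y_1$ to $\tilde u$ is
\[
\varepsilon\Bigl(k_{\mathrm c}^P+\frac{k_{\mathrm c}^I}{s}\Bigr)G_\lambda(s)^2,\qquad
G_\lambda(s)=\frac{\gamma s}{s^2+(\gamma+k_{\mathrm a}^P\lambda)s+\omega_\lambda^2},\qquad \omega_\lambda=k_{\mathrm a}^I\lambda .
\]

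Let $\lambda>0$. On a leaf, $\tilde x_3=-\tilde z_2/\omega_\lambda$, so the mode is a cascade of two Hurwitz second-order systems. For imaginary $s$, the denominator of $G_\lambda$ has modulus at least $(\gamma+k_{\mathrm a}^P\lambda)|s|$ and at least $\bigl|\omega_\lambda^2-|s|^2\bigr|$. The first bound gives $|G_\lambda|\le1$. Using the second bound for $|s|^2\le\omega_\lambda^2/2$ and the first otherwise gives $|G_\lambda/s|\le K\lambda^{-2}$. Using the second bound for $|s|^2\ge2\omega_\lambda^2$ and the first otherwise gives $|sG_\lambda|\le K$. The $L_2$ gains from $\tilde y_1$ to $\tilde u$ and to $\dot u$ are therefore at most $\varepsilon K(1+\lambda^{-2})$ and $\varepsilon K$, respectively. For these modes, we set $w=\tilde u$.

Let $\lambda=0$, with eigenvector $\bm q$. On a leaf, $\tilde z_2=\tilde z_4=0$. Put $\theta=\varepsilon k_{\mathrm c}^I(\tilde x_3+\tilde x_2/\gamma)$ and $w=\tilde x_4-\theta$. Then
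\[
\dot\theta=\varepsilon k_{\mathrm c}^I\tilde y_1,\qquad
\dot{\tilde x}_2=-\gamma\tilde x_2+\gamma\tilde y_1,\qquad
\dot w=-\gamma w+\varepsilon(\gamma k_{\mathrm c}^P-k_{\mathrm c}^I)\tilde x_2-\varepsilon k_{\mathrm c}^I\tilde y_1 .
\]
The system for $(\tilde x_2,w)$ is Hurwitz, and the gains from $\tilde y_1$ to $w$ and to $\dot u=\dot\theta+\dot w$ are at most $\varepsilon K$.

By causality, these gains also apply on $[t_0,t_1]$. The free responses of the Hurwitz systems contribute $\chi$. Summing the squares over the modes and using $\tilde{\bm y}_1=-\bm H\ve$ proves \eqref{eq:ctrl}.
\end{proof}

\end{document}
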